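# The Size of Thresholded Ensembles for Ordinal Regression: Tight Bounds for Piecewise-Polynomial Confidence Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a thresholded ensemble must be when the ranks are quantized from a smooth additive target. Let the inputs be uniform on $[-1,1]^D$. Let $K$ equally likely ranks be cut from $\sum_i\sigma(x_i)$, where $\sigma$ is a fixed smooth function that has a positive derivative and is not a polynomial. Consider ridge confidence functions with at most three polynomial pieces of a fixed degree $p$. For large $D$ and $K$, we prove that $\Theta(DK^{1/(p+1)})$ of them are necessary and sufficient to reach any fixed classification error in $(0,1)$. In particular, ranks that $D$ sigmoids represent exactly take $\Theta(D\sqrt K)$ ramps or $\Theta(DK)$ perceptrons. The lower bound allows arbitrary directions, weights, and thresholds. It extends to smooth targets whose derivatives are spread over many directions, and it also gives the sharp dependence on $D$ for approximating these additive targets with shallow $\mathrm{ReLU}^p$ networks.

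## 1 Introduction

In many ordinal regression problems, the ranks are coarse readings of a continuous quantity. The benchmark datasets of Chu and Keerthi [1], for instance, were obtained by quantizing the outputs of metric regression problems. A thresholded model mirrors this process: it computes a potential value and cuts it into $K$ ranks.

Lin and Li [2] proposed to compute the potential with a weighted ensemble of $T$ confidence functions. They proved large-margin bounds whose complexity terms are free of $T$, and designed the ORBoost algorithms, which add one function per iteration. In their experiments, sigmoids often gave better test results than perceptrons. They suggested that smoothness helps when the ranks come from quantization, and left other confidence functions for future study.

Several known results bear on this suggestion. Maass et al. [3] separated sigmoid circuits from threshold circuits on Boolean inputs. Alon et al. [4] used counting to bound the size of weighted votes of halfspaces, for worst-case distributions in a fixed dimension. For individual smooth targets, lower bounds on approximation are known for Heaviside, ReLU, and $\mathrm{ReLU}^p$ networks [5,6,7]. These bounds capture the rate in $T$, but not its dependence on the dimension $D$. They also do not apply directly to thresholded ensembles, whose potential only has to follow some monotone transform of the target.

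In this work, we find the joint dependence on $D$ and $K$ for piecewise-polynomial confidence functions of every fixed degree $p$. We assume uniform inputs on a cube, equally likely ranks, and large $D$ and $K$. For every target that is *curved* in the sense of Definition 2, a fixed classification error below 1 requires $\Omega(DK^{1/(p+1)})$ functions. For the increasing additive targets described in the abstract, axis-parallel functions attain this size. Hence no change of loss, base learner, or thresholding step can lower the size by more than a constant factor on such targets, while raising the degree lowers the exponent of $K$. To our knowledge, these are the first size bounds for thresholded ensembles that are tight in both parameters.

Section 2 sets up the model. The lower bounds are stated in Sect. 3, and matching ensembles are built in Sect. 4. Section 5 compares the confidence functions, and Sect. 6 concludes. The main proof is in Appendix A.

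## 2 Thresholded Ensembles on Quantized Targets

The input $x$ is uniform on $Q=[-1,1]^D$. A *target* is an infinitely differentiable function $f$ on a neighborhood of $Q$. Whenever we speak of ranks, we assume that $f(x)$ has no atoms. For $1\le k<K$, let $\theta_k^*$ be the smallest number with $\Pr[f(x)\le\theta^*_k]=k/K$. The rank of $x$ is
$$y=1+\sum_{k=1}^{K-1}[\![f(x)>\theta_k^*]\!],$$
where $[\![\cdot]\!]$ is the indicator of a condition. A thresholded ensemble of size $T$ is a rule
$$G(x)=1+\sum_{k=1}^{K-1}[\![H(x)>\theta_k]\!],\qquad H(x)=\sum_{t=1}^T\alpha_th_t(x),$$
with any real weights and any ordered thresholds. A constant added to $H$ can be absorbed into the thresholds. The classification and absolute errors are
$$E_C(G)=\Pr[G(x)\ne y],\qquad E_A(G)=\mathcal E\,|G(x)-y|.$$

**Definition 1.** *A confidence function has degree $p$ if it equals $\varsigma(w^Tx+b)$, where $\varsigma\colon\mathbb R\to[-1,1]$ consists of at most three polynomial pieces of degree at most $p$.*

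Perceptrons have degree 0, and ramps (clipped linear functions) have degree 1. The profile $\varsigma$ may differ between members of an ensemble.

The breakpoints of $T$ such functions lie on at most $2T$ hyperplanes, which divide $Q$ into *cells*. Our lower bounds use only this structure. We call $\hat f$ a *$(p,T)$-rule* if, for some set of at most $2T$ hyperplanes,
$$\hat f(x)=u_{\mathcal C}\big(H_{\mathcal C}(x)\big)\quad\text{on each cell }\mathcal C,$$
where $H_{\mathcal C}$ is a polynomial of degree at most $p$ and $u_{\mathcal C}\colon\mathbb R\to\mathbb R$ is a Borel function. No relation between different cells is required. Every thresholded ensemble of $T$ degree-$p$ functions is a $(p,T)$-rule. Every function of $T$ perceptrons is a $(0,T)$-rule.

We use two published facts about the input distribution.

**Concentration:** The uniform distribution on $Q$ is a 1-Lipschitz image of the standard Gaussian distribution. Let $\Phi$ be the standard normal distribution function. For an $L$-Lipschitz $\xi$ on $Q$ and $t\ge0$, Gaussian concentration and isoperimetry [8] give
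$$\Pr[\xi\le\mathcal E\xi-Lt]\le e^{-t^2/2},\tag{1}$$
$$\Pr[\xi\le a]\ge\Phi(z)\ \Longrightarrow\ \Pr[\xi\le a+Lt]\ge\Phi(z+t).\tag{2}$$

**Marginal densities:** If a random vector has independent coordinates with densities at most $b$, its projection on any $m$-dimensional subspace has density at most $(\sqrt2\,b)^m$. This is due to Ball [9] for cubes and to Livshyts et al. [10] in general.

## 3 Lower Bounds for Thresholded Ensembles

The earlier bounds for individual targets [5,6,7] count polynomial pieces along a line. For example, Kong et al. [5] showed that a Heaviside network with $T$ units in its first layer has uniform error at least $(\sup f-\inf f)/(2T+2)$.

This method has a limit. On any segment in $Q$, the target $\sum_i\sigma(x_i)$ can be approximated within $O(D/T^{p+1})$ by $T$ pieces of degree $p$. Counting pieces on a segment therefore cannot give a larger bound. Our bound has order $\sqrt D\,\varepsilon_T$, where
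$$\varepsilon_T=\left(\frac{D}{T+D}\right)^{p+1}.$$
For $T\ge D$, this is larger by a factor of order $D^{p+1/2}$. It also holds on most of the cube, and after any transformation of the potential.

### 3.1 Curved Targets

Some condition on the target is needed, because $K-1$ perceptrons represent the ranks of a linear target in any dimension.

For a tensor $S$, let $\|S\|$ be the Euclidean norm of its entries. Splitting the slots of $S$ into two nonempty groups turns it into a matrix. Let $\|S\|_\flat$ be the largest spectral norm of these matrices. Note that $\|S\|\le\sqrt D\,\|S\|_\flat$.

**Definition 2.** *Let $0<\nu\le1$. A target $f$ is $(p,\nu)$-curved if*

1. *$\|\nabla f\|\le\sqrt D$, and $\|\nabla^lf\|_\flat\le1$ for $2\le l\le2p+2$, everywhere on $Q$;*
2. *$\mathcal E\operatorname{dist}(\nabla f(x),W)\ge\nu\sqrt D$ for every subspace $W$ of dimension at most $\nu D$;*
3. *$\mathcal E\|\nabla^lf(x)\|\ge\nu\sqrt D$ for $2\le l\le p+1$.*

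**Additive targets:** Let $f=\sum_i\sigma(x_i)$, where $\sigma$ is smooth and is not a polynomial of degree at most $\max(p,1)$ on $[-1,1]$. Rescale $\sigma$ so that its derivatives of orders $1,\dots,2p+2$ are bounded by 1. This does not change the ranks. The derivatives of $f$ are diagonal tensors, so condition 1 holds. In addition,
$$\mathcal E\operatorname{dist}(\nabla f,W)^2\ge(D-\dim W)\operatorname{Var}\sigma'(x_1),\qquad \mathcal E\|\nabla^lf\|^2=D\,\mathcal E\,\sigma^{(l)}(x_1)^2.$$
A variable $\xi\in[0,\sqrt D]$ satisfies $\mathcal E\xi\ge\mathcal E\xi^2/\sqrt D$. Thus $f$ is $(p,\nu)$-curved, with $\nu$ depending only on $p$ and $\sigma$.

**Quadratic targets:** Additivity is not required. The same argument shows that a quadratic form whose Hessian has singular values in $[b,1]$ is curved for $p\le1$, with $\nu$ depending only on $b>0$.

### 3.2 Lower Bounds

Our main theorem concerns the value of the target.

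**Theorem 1.** *For every integer $p\ge0$, $\nu\in(0,1]$, and $\delta\in(0,1)$, there are $c>0$ and $D_0$ such that the following holds. If $D\ge D_0$ and $f$ is $(p,\nu)$-curved, then for all $T\ge0$, every $(p,T)$-rule $\hat f$ satisfies*
$$\Pr\Big[\,|f(x)-\hat f(x)|\le c\sqrt D\,\varepsilon_T\Big]\le\delta.$$

*Proof.* In each cell, we construct a vector field that vanishes in the normal direction at the walls and is tangent to the level sets of $H_{\mathcal C}$. The rule is constant along this field. The divergence of the field is bounded in mean square, while $f$ increases along it at rate $\Omega(\sqrt D\varepsilon_T)$ at most points. Integration by parts then shows that $f-\hat f$ cannot concentrate near zero. The details are in Appendix A. □

Passing from values to ranks gives the following bound.

**Theorem 2.** *Under the conditions of Theorem 1, there is $c'>0$, depending only on $(p,\nu,\delta)$, with the following property. If $K\varepsilon_T\ge1/c'$, then every $(p,T)$-rule $G$ with values in $\{1,\dots,K\}$ satisfies*
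$$\Pr\big[\,|G(x)-y|\ge c'K\varepsilon_T\big]\ge1-\delta.$$
*In particular, $E_C(G)\ge1-\delta$ and $E_A(G)\ge(1-\delta)c'K\varepsilon_T$.*

*Proof.* Take $c$ and $D_0$ from Theorem 1 with $\delta/2$ in place of $\delta$. Let $\beta=\delta/16$, and let $L$ be the Lipschitz constant of $\Phi^{-1}$ on $[\beta,1-\beta]$. By (2),
$$|\theta^*_k-\theta^*_{k'}|\le L\sqrt D\,|k-k'|/K\qquad\text{for }k,k'\in[\beta K,(1-\beta)K].\tag{3}$$
Set $c'=\min\{\beta/2,\,c/(2L)\}$ and $m=c'K\varepsilon_T$. Then $m\ge1$ and $m+1\le2m\le\beta K$.

The rank $y$ lies in $[2\beta K,(1-2\beta)K]$ except with probability at most $4\beta+1/K\le\delta/2$. Suppose that it does, and that $|G(x)-y|<m$. Since $\theta^*_{y-1}<f(x)\le\theta^*_y$, inequality (3) gives
$$|f(x)-\theta^*_{G(x)}|\le L\sqrt D\,(m+1)/K\le c\sqrt D\,\varepsilon_T.$$
The function $\theta^*_{\min\{G(x),K-1\}}$ is a $(p,T)$-rule. By Theorem 1, this case has probability at most $\delta/2$. □

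## 4 Thresholded Ensembles of Matching Size

For additive targets, it is enough to divide the confidence functions evenly among the coordinates. We use perceptrons for $p=0$, and the single profile $\varsigma(z)=\min\{1,z_+\}^p$ for $p\ge1$.

**Theorem 3.** *Let $f=\sum_i\sigma(x_i)$ with $\sigma$ smooth. For all $D$ and $T$, there is an ensemble $H$ of at most $T$ such functions, plus a constant, with*
$$\big(\mathcal E(f-H)^2\big)^{1/2}\le C\sqrt D\,\varepsilon_T.\tag{4}$$
*If $\sigma'>0$ on $[-1,1]$, then for all $K\ge2$, thresholding $H$ at $\theta^*$ gives*
$$E_A(G)\le CK\varepsilon_T+1,\qquad E_C(G)\le C(K\varepsilon_T)^{2/3}.$$
*The constant $C$ depends only on $p$ and $\sigma$.*

*Proof.* If $T<(p+1)D$, then $\varepsilon_T$ is bounded below and $H=\mathcal Ef$ satisfies (4).

Otherwise, let $m=\lfloor T/D\rfloor-p\ge1$. Some spline $\hat\sigma$ of degree $p$, with $m$ equal pieces and simple knots, is uniformly within $O(m^{-p-1})=O(\varepsilon_T)$ of $\sigma$ [11]. Add a constant so that $\sigma-\hat\sigma$ has mean zero. On $[-1,1]$, the spline is a combination of $m+p$ truncated powers $(z-t)_+^p$: one for each interior knot, and $p+1$ with $t<-1$. Each is an affine image of one of our confidence functions. Hence $H=\sum_i\hat\sigma(x_i)$ has size at most $T$, and independence of the coordinates gives (4).

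Now let $\sigma'>0$. Then $\sigma(x_i)$ has a bounded density. By the bound on marginal densities, the distribution function $\Psi$ of $f(x)$ is $O(D^{-1/2})$-Lipschitz. Thus $\xi=K|\Psi(H)-\Psi(f)|$ satisfies $\mathcal E\xi^2=O(K^2\varepsilon_T^2)$.

The difference $|G-y|$ is at most the number of integers between $K\Psi(f)$ and $K\Psi(H)$, so $|G-y|\le\xi+1$. Also, $K\Psi(f)$ is uniform on $[0,K]$, so it is within $t$ of an integer with probability at most $2t$. Therefore $E_C(G)\le2t+\mathcal E\xi^2/t^2$, and we take $t=(K\varepsilon_T)^{2/3}$. □

Theorems 2 and 3 together determine the size.

**Corollary 1.** *Fix $p\ge0$, $\delta\in(0,1)$, and a smooth $\sigma$ with $\sigma'>0$ that is not a polynomial of degree at most $\max(p,1)$ on $[-1,1]$. Let the ranks be quantized from $\sum_i\sigma(x_i)$, and consider thresholded ensembles of degree-$p$ confidence functions. For all sufficiently large $D$:*

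1. *if $K$ is sufficiently large, the least size that achieves $E_C\le\delta$ is $\Theta\big(DK^{1/(p+1)}\big)$;*
2. *if $K\varepsilon_T$ is sufficiently large, the least absolute error at size $T$ is $\Theta(K\varepsilon_T)$.*

*All constants depend only on $(p,\delta,\sigma)$. No relation between $D$ and $K$ is needed.*

*Proof.* By Theorem 2 with $(1-\delta)/2$ in place of $\delta$, achieving $E_C\le\delta$ requires $T+D>D(c'K)^{1/(p+1)}$. For large $K$ this is the lower bound of part 1. Theorem 3 achieves $E_C\le\delta$ once $K\varepsilon_T$ is below a small constant. Part 2 follows directly from the two theorems. □

## 5 Comparison of Confidence Functions

The normalized sigmoids of [2] are the functions $\tanh(w^Tx+b)$ with $w^Tw+b^2=\gamma^2$. For fixed $\gamma>0$, the target $\sum_i\tanh(\gamma x_i)$ is a sum of $D$ of them, and it meets the conditions of Corollary 1 for every $p$. Table 1 lists the resulting sizes.

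**Table 1.** Size needed for $E_C\le1/2$ on $\sum_i\tanh(\gamma x_i)$, for large $D$ and $K$

| confidence function | size |
|---|---|
| perceptron | $\Theta(DK)$ |
| ramp | $\Theta(D\sqrt K)$ |
| fixed degree $p$ | $\Theta(DK^{1/(p+1)})$ |
| normalized sigmoid | at most $D$, with no error |

**Boosting:** The lower bounds do not depend on how the ensemble is trained, or on how many examples are available. They therefore bound the number of iterations of ORBoost-LR, ORBoost-All, RankBoost-AE, and any other algorithm that adds one such function per iteration. For perceptrons, the bound persists under any way of combining the outputs, including the general aggregation rules of [4].

**Directions and thresholds:** The ensembles of Theorem 3 use only axis-parallel functions and the thresholds of the target. On these problems, oblique directions and learned thresholds together save at most a constant factor in size.

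**Metric regression:** A network with one hidden layer of $T$ $\mathrm{ReLU}^p$ units is a $(p,T)$-rule. By Theorem 1 and (4), its least root-mean-square error on an additive target of Sect. 3.1 is $\Theta(\sqrt D\varepsilon_T)$ for large $D$. For example, approximating $\|x\|^2$ on $Q$ within $\eta$ takes $\Theta(D^{5/4}/\sqrt\eta)$ ReLU units when $\eta/\sqrt D$ is below a small constant.

## 6 Conclusion

We proved that, for large $D$ and $K$, a thresholded ensemble of degree-$p$ confidence functions needs size $\Omega(DK^{1/(p+1)})$ to predict equally likely ranks of a curved target on the cube. The bound is attained on the additive targets of Corollary 1. This gives a quantitative form to the suggestion of [2] that smoother confidence functions suit quantized data.

The constants were not optimized, so the theorems make no numerical prediction for $K=10$. We also proved no lower bound when $K\varepsilon_T$ is small. Finding the exact error in that range, which includes binary classification, is left open.

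## References

1. Chu, W., Keerthi, S.S.: New approaches to support vector ordinal regression. In: ICML 2005, 145–152
2. Lin, H.T., Li, L.: Large-margin thresholded ensembles for ordinal regression: Theory and practice. In: ALT 2006, LNAI 4264, 319–333
3. Maass, W., Schnitger, G., Sontag, E.D.: On the computational power of sigmoid versus Boolean threshold circuits. In: FOCS 1991
4. Alon, N., Gonen, A., Hazan, E., Moran, S.: Boosting simple learners. TheoretiCS (2023)
5. Kong, I., Chen, J., Langer, S., Schmidt-Hieber, J.: On the expressivity of deep Heaviside networks. arXiv:2505.00110 (2025)
6. Safran, I., Shamir, O.: Depth-width tradeoffs in approximating natural functions with neural networks. In: ICML 2017
7. Siegel, J.W., Xu, J.: High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions. Applied and Computational Harmonic Analysis **58** (2022)
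8. Ledoux, M.: The Concentration of Measure Phenomenon. American Mathematical Society (2001)
9. Ball, K.: Volumes of sections of cubes and related problems. In: Geometric Aspects of Functional Analysis, LNM 1376, Springer-Verlag (1989)
10. Livshyts, G., Paouris, G., Pivovarov, P.: On sharp bounds for marginal densities of product measures. Israel Journal of Mathematics **216** (2016)
11. de Boor, C.: A Practical Guide to Splines. Revised edn. Springer-Verlag (2001)
12. Laddha, A., Lee, Y.T., Vempala, S.: Strong self-concordance and sampling. In: STOC 2020
13. Kane, D.M.: A small PRG for polynomial threshold functions of Gaussians. In: FOCS 2011
14. Dereziński, M., Khanna, R., Mahoney, M.W.: Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. In: NeurIPS 2020
15. Nualart, D., Peccati, G.: Central limit theorems for sequences of multiple stochastic integrals. The Annals of Probability **33** (2005)

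## A Proof of Theorem 1

Unless stated otherwise, constants depend only on $(p,\nu,\delta)$. Add the $2D$ facet hyperplanes of $Q$ to those of the rule. Write the resulting $n\le2T+2D$ hyperplanes as $\ell_t(x)=w_t^Tx+b_t=0$, with $\|w_t\|=1$. We take the cells to be open. Set
$$s=\frac{c_0D}{2T+2D},\qquad R=s^{p+1}\sqrt D,$$
where $c_0\in(0,1]$ is fixed in Lemma 4. Then $s\le1$, $sn\le c_0D$, and $R$ is a constant multiple of $\sqrt D\varepsilon_T$.

### A.1 Calculus on a Cell

Let $a_t=w_t/\ell_t(x)$ for $t\le n$, and $a_{n+i}=e_i/s$ for $i\le D$. Let $B(x)$ be the matrix with rows $a_t^T$, and define
$$M=B^TB=s^{-2}I+\sum_{t\le n}a_ta_t^T,\qquad\Lambda=BM^{-1}.$$

The *local norm* $\|\cdot\|_x$ is the Euclidean norm after a linear change of variables that makes $M(x)=I$. Thus $\|v\|_x^2=v^TMv$ for a vector, and $\|\xi\|_x^2=\xi^TM^{-1}\xi$ for a linear form. Each slot of a tensor is measured as a linear form. The Jacobian of a vector field has norm $\|\nabla V\|_x=\|M^{1/2}(\nabla V)M^{-1/2}\|$. For a finite family of such objects, we take the root of the sum of squares. The symbol $\nabla$ always denotes the ordinary derivative.

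Since $M\succeq s^{-2}I$,
$$\|\nabla^lf\|_x\le s^l\sqrt D\qquad(1\le l\le2p+2).\tag{5}$$
Since $\Lambda^T\Lambda=M^{-1}$, a tensor $S$ of order $j$ gives an array $\Lambda^{\otimes j}S$ with Euclidean norm $\|S\|_x$.

The first bound below is the strong self-concordance of the logarithmic barrier [12].

**Lemma 1.** *For a fixed linear form $\xi$, we have $\|\nabla(M^{-1}\xi)\|_x\le2\|\xi\|_x$ and $\|\nabla(\Lambda\xi)\|_x\le3\|\xi\|_x$.*

*Proof.* Choose coordinates with $M(x)=I$, so that $B(x)$ is an isometry. For $t\le n$, we have $\partial_va_t=-(a_t^Tv)a_t$, and the other rows are constant. Let $Z$ be diagonal, with entries $a_t^T\xi$ for $t\le n$ and 0 otherwise. Then $\|Z\|\le\|\xi\|$. The two Jacobians at $x$ are $2B^TZB$ and $2BB^TZB-ZB$. □

These are bounds on linear maps of $\xi$, so they remain valid when applied to one slot of a tensor. For a tensor field $S$ of order $j$, the product rule gives
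$$\big\|\nabla(\Lambda^{\otimes j}S)-\Lambda^{\otimes j}\nabla S\big\|_x\le3j\|S\|_x,\tag{6}$$
where $\Lambda$ acts on the original slots of $S$. Consequently,
$$\big\|\nabla(\|S\|_x^2)\big\|_x\le2\|S\|_x\big(\|\nabla S\|_x+3j\|S\|_x\big).\tag{7}$$

Write $\mathcal E_{\mathcal C}$ for the uniform average over a cell.

**Lemma 2.** *Let $V$ be a smooth vector field and $g$ a $C^1$ function on $\mathcal C$. If $\|V\|_x$, $\|\nabla V\|_x$, $|g|$, and $\|\nabla g\|_x$ are bounded, then*
$$\mathcal E_{\mathcal C}\langle\nabla g,V\rangle=-\mathcal E_{\mathcal C}[g\operatorname{div}V],\qquad\mathcal E_{\mathcal C}(\operatorname{div}V)^2\le\mathcal E_{\mathcal C}\|\nabla V\|_x^2.$$

*Proof.* Let $Y$ be a $C^1$ field with $\|Y\|_x$ and $\operatorname{div}Y$ bounded. Consider the polytope $\{x\in\mathcal C:|\ell_t(x)|\ge\eta\text{ for all }t\}$. On its $t$-th facet, $|w_t^TY|=\eta|a_t^TY|\le\eta\|Y\|_x$. Its surface area is at most that of $Q$. Letting $\eta\to0$ in the divergence theorem gives $\mathcal E_{\mathcal C}\operatorname{div}Y=0$.

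The first claim is the case $Y=gV$. For the second, take $Y=(\operatorname{div}V)V-(\nabla V)V$ and use the classical identity
$$\operatorname{div}Y=(\operatorname{div}V)^2-\operatorname{tr}\big((\nabla V)^2\big).$$
The trace is invariant under similarity, so it is at most $\|\nabla V\|_x^2$ in absolute value. □

The next lemma says that a tensor field is rarely much smaller than its derivative. It is an analogue, for arbitrary cells, of a principle that Kane [13] used for Gaussian polynomials. The integration by parts follows the pattern of Malliavin calculus.

**Lemma 3.** *Let $S$ be a smooth tensor field of order $j$ on $\mathcal C$, and let $\Omega>0$ be smooth. Suppose that $\|S\|_x$, $\|\nabla S\|_x$, $\|\nabla^2S\|_x$, and $\|\nabla\Omega\|_x$ are at most $L\Omega$. Then, for $\lambda,\mu>0$ and $x$ uniform in $\mathcal C$,*
$$\Pr\big[\|S\|_x\le\lambda\Omega,\ \|\nabla S\|_x\ge\mu\Omega\big]\le C\lambda/\mu^2,$$
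*where $C$ depends only on $j$ and $L$.*

*Proof.* Define an array of functions $h=\Lambda^{\otimes j}S/\Omega$, an array of linear forms $\xi=\Lambda^{\otimes j}\nabla S/\Omega$, and vector fields $V_\tau=M^{-1}\xi_\tau$. Here $\tau$ indexes the entries of the arrays. Then $\|h\|=\|S\|_x/\Omega$ and $\|\xi\|_x=\|\nabla S\|_x/\Omega\le L$. By Lemma 1, (6), and the product rule,
$$\|\nabla h-\xi\|_x\le(3j+L)\|h\|,\qquad\Big(\sum_\tau\|\nabla V_\tau\|_x^2\Big)^{1/2}\le(3j+3+L)L.$$

Let $\psi(h)=\lambda h/\sqrt{\lambda^2+\|h\|^2}$, so that $\|\psi\|\le\lambda$. Its Jacobian is
$$\frac{\lambda}{\sqrt{\lambda^2+\|h\|^2}}\left(I-\frac{hh^T}{\lambda^2+\|h\|^2}\right).$$
This matrix is positive semidefinite, with spectral norm at most $\min\{1,\lambda/\|h\|\}$. When $\|h\|\le\lambda$, it is at least $2^{-3/2}I$. Hence
$$\sum_\tau\langle\nabla(\psi_\tau(h)),V_\tau\rangle\ge2^{-3/2}\,\|\xi\|_x^2\,[\![\,\|h\|\le\lambda\,]\!]-(3j+L)L\lambda.$$
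By Lemma 2 and Cauchy–Schwarz, the average of the left side is
$$-\mathcal E_{\mathcal C}\sum_\tau\psi_\tau(h)\operatorname{div}V_\tau\le(3j+3+L)L\lambda.$$
Markov's inequality completes the proof. □

### A.2 Most Points Are Regular

Let $\kappa=\nu/6$. Call $x$ *regular* if
$$\|\nabla^lf\|_x\ge\kappa s^l\sqrt D\qquad\text{for }1\le l\le p+1.$$
The next lemma is the only place where the number of hyperplanes is used.

**Lemma 4.** *If $c_0$ is small enough and $D$ is large enough, then $x$ is regular with probability at least $1-\delta/3$.*

*Proof.* Let $v_t=sa_t$ and $A=s^2M=I+\sum_{t\le n}v_tv_t^T$. Then $\|\nabla^lf\|_x=s^l\|(A^{-1/2})^{\otimes l}\nabla^lf\|$.

**Orders $l\ge2$:** The function $\|\nabla^lf\|$ is 1-Lipschitz because $\|\nabla^{l+1}f\|_\flat\le1$. By (1), it is at least $\nu\sqrt D/2$ except with probability $e^{-\nu^2D/8}$. Changing one slot at a time and using $\|\nabla^lf\|_\flat\le1$, we get
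$$\|\nabla^lf-(A^{-1/2})^{\otimes l}\nabla^lf\|\le l\,\|I-A^{-1/2}\|\le l\sqrt{\operatorname{tr}(I-A^{-1})}.$$
Since $A\succeq I+v_tv_t^T$,
$$\operatorname{tr}(I-A^{-1})=\sum_{t\le n}v_t^TA^{-1}v_t\le\sum_{t\le n}\frac{s^2}{s^2+\ell_t(x)^2}.$$
Each $\ell_t(x)$ has density at most $1/\sqrt2$, so the expected trace is at most $\pi sn/\sqrt2\le3c_0D$. By Markov's inequality, the change in norm is at most $\nu\sqrt D/4$ for all $l\le p+1$, except with probability $48(p+1)^2c_0/\nu^2$.

**Order $l=1$:** For $J\subseteq\{1,\dots,n\}$, let $\Gamma(J)$ be the Gram determinant of $(v_t)_{t\in J}$, with $\Gamma(\emptyset)=1$. Let $W_J=\operatorname{span}\{w_t:t\in J\}$. By Cauchy–Binet, $\det A=\sum_J\Gamma(J)$, so the weights $P_J(x)=\Gamma(J)/\det A$ sum to 1. Expanding $\det(A+vv^T)=(1+v^TA^{-1}v)\det A$ in the same way gives
$$v^TA^{-1}v=\sum_JP_J(x)\operatorname{dist}(v,W_J)^2.\tag{8}$$
This is the expected-projection formula for determinantal sampling; see, e.g., [14].

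We now bound $P_J$. It vanishes unless $J=\{t_1,\dots,t_m\}$ has independent normals. In that case, let $d_i>0$ be the distance from $w_{t_i}$ to the span of $w_{t_1},\dots,w_{t_{i-1}}$. Let $Z_i$ be the sum of $\Gamma(J')$ over all $J'\supseteq\{t_1,\dots,t_i\}$. For each such $J'$,
$$\Gamma(J')\le(sd_i/\ell_{t_i})^2\,\Gamma(J'\setminus\{t_i\}).$$
Summing gives $Z_i\le(sd_i/\ell_{t_i})^2(Z_{i-1}-Z_i)$, and therefore
$$P_J\le\frac{Z_m}{Z_0}\le\prod_{i=1}^m\frac{s^2d_i^2}{s^2d_i^2+\ell_{t_i}^2}.$$

Divide $Q$ into cubes of side $2/q$, where $q=\lceil8/\nu\rceil$. On one such cube $Q'$, the vector $(\ell_{t_1},\dots,\ell_{t_m})$ has conditional density at most $(q/\sqrt2)^m/\prod_id_i$. The $i$-th factor above has integral $\pi sd_i$ over $\mathbb R$. Hence
$$\mathcal E[P_J\mid x\in Q']\le(\pi qs/\sqrt2)^{|J|}.\tag{9}$$

Call $J$ *bad at $x$* if $\operatorname{dist}(\nabla f(x),W_J)<\nu\sqrt D/4$. This distance is 1-Lipschitz in $x$, and each small cube has diameter at most $\nu\sqrt D/4$. If $|J|\le\nu D$, condition 2 and (1) show that the cubes containing a point where $J$ is bad have total probability at most $e^{-\nu^2D/8}$. Thus, for every $J$, their total probability is at most $e^{(|J|-\nu^2D)/8}$. Using (9) and $\pi e^{1/8}/\sqrt2<3$,
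$$\mathcal E\sum_{J\text{ bad at }x}P_J(x)\le e^{-\nu^2D/8}(1+3qs)^n\le e^{-\nu^2D/16},$$
provided that $c_0\le\nu^2/(48q)$. Except with probability $2e^{-\nu^2D/16}$, the bad sets have total weight at most $1/2$. Then (8) gives $\nabla f^TA^{-1}\nabla f\ge\nu^2D/32\ge\kappa^2D$.

The failure probabilities sum to at most $\delta/3$ for small $c_0$ and large $D$. □

### A.3 Level Sets of a Polynomial

Write $\xi\wedge\zeta=\xi\otimes\zeta-\zeta\otimes\xi$. The tensor $\nabla H\wedge\nabla F$ vanishes when $H$ is a smooth function of $F$. The next lemma shows that a polynomial of degree $p$ stays away from this situation, uniformly in the dimension. This is the step that handles arbitrary thresholds. Its use of small contractions is familiar from the fourth moment theorem [15].

**Lemma 5.** *For $p\ge1$ and $\kappa\in(0,1]$, there are $\eta_0,c_1>0$, depending only on $p$ and $\kappa$, with the following property. Let $F$ be smooth, and suppose that at the origin*
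$$\kappa\le\|\nabla^lF\|\le1\quad(1\le l\le p+1),\qquad\|\nabla^lF\|_\flat\le\eta_0\quad(2\le l\le p+1).$$
*Then every polynomial $H$ of degree at most $p$ satisfies, at the origin,*
$$\max_{0\le j\le p}\|\nabla^j(\nabla H\wedge\nabla F)\|\ge c_1\max_{1\le k\le p}\|\nabla^kH\|.$$

*Proof.* Assume $F(0)=H(0)=0$, and call the left side $\epsilon$. All norms are taken at the origin.

We first construct, for $k=0,\dots,p+1$, a polynomial $g$ with $g(0)=0$ such that
$$\|\nabla^i(H-g(F))\|=O(\epsilon)\qquad(1\le i\le k).\tag{10}$$
Start with $g=0$. Suppose that (10) holds for $k-1$, and let $Z=H-g(F)$. Then $\nabla Z\wedge\nabla F=\nabla H\wedge\nabla F$ identically. Differentiate this identity $k-1$ times. All terms that contain $\nabla^iZ$ with $i<k$ are $O(\epsilon)$. Hence $\|\nabla^kZ\wedge\nabla F\|=O(\epsilon)$, where the wedge acts on one slot of $\nabla^kZ$.

This norm equals $\sqrt2\|\nabla F\|$ times the norm of the part of $\nabla^kZ$ that is orthogonal to $\nabla F$ in that slot. By symmetry, that part is $O(\epsilon)$ in every slot. So $\nabla^kZ$ is within $O(\epsilon)$ of $b(\nabla F)^{\otimes k}$ for some $b$. Adding $bz^k/k!$ to $g(z)$ removes this term and leaves the lower derivatives unchanged. This proves (10).

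Take $k=p+1$. Since $\nabla^{p+1}H=0$, the chain rule gives
$$\Big\|\sum_{\mathcal P}g^{(|\mathcal P|)}(0)\,F_{\mathcal P}\Big\|=O(\epsilon).\tag{11}$$
Here $\mathcal P$ ranges over the partitions of $\{1,\dots,p+1\}$, and $F_{\mathcal P}$ is the tensor product that places $\nabla^{|I|}F$ in the slots of each block $I\in\mathcal P$. We have $\|F_{\mathcal P}\|\ge\kappa^{p+1}$.

Let $\mathcal P\ne\mathcal P'$. Some blocks $I\in\mathcal P$ and $I'\in\mathcal P'$ intersect without being equal, so $I\cap I'$ is a nonempty proper subset of one of them. Contracting their two tensors over $I\cap I'$ gives a tensor of norm at most $\eta_0$. Contract the other factors into it one at a time, each over all shared slots. By Cauchy–Schwarz, the norm does not increase. Thus $|\langle F_{\mathcal P},F_{\mathcal P'}\rangle|\le\eta_0$.

For small $\eta_0$, the Gram matrix of the tensors $F_{\mathcal P}$ is therefore at least $\frac12\kappa^{2p+2}$ times the identity. By (11), $g^{(k)}(0)=O(\epsilon)$ for $1\le k\le p+1$. The chain rule and (10) now give $\|\nabla^kH\|=O(\epsilon)$ for $1\le k\le p$. □

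### A.4 The Vector Field

Fix a cell $\mathcal C$ and write $H=H_{\mathcal C}$.

**Lemma 6.** *For large $D$, there are constants $c_2,C>0$ and a smooth field $U$ on $\mathcal C$ such that*
$$\langle\nabla H,U\rangle=0,\qquad\langle\nabla f,U\rangle\ge0,\qquad\|U\|_x\le1,\qquad\|\nabla U\|_x\le C.$$
*Moreover, the regular points with $\langle\nabla f,U\rangle<c_2R$ occupy at most a $\delta/3$ fraction of $\mathcal C$.*

*Proof.* If $H$ is constant, take $U=M^{-1}\nabla f/(s\sqrt D)$. Lemma 1 and (5) give $\|U\|_x\le1$ and $\|\nabla U\|_x\le3$. At regular points, $\langle\nabla f,U\rangle\ge\kappa^2s\sqrt D\ge\kappa^2R$.

Otherwise $p\ge1$. Define
$$\omega=\nabla H\wedge\nabla f,\qquad N^2=\sum_{k=1}^p\|\nabla^kH\|_x^2,\qquad\Omega^2=R^2N^2+\sum_{j=0}^{2p}\|\nabla^j\omega\|_x^2.$$
Both $N$ and $\Omega$ are smooth and positive on $\mathcal C$.

**Slow variation:** Up to signs and permutations of slots, $\nabla^{2p+1}\omega$ is a sum of $O(1)$ terms $\nabla^kH\otimes\nabla^lf$, with $1\le k\le p$ and $l=2p+3-k$. By (5), its local norm is $O(RN)=O(\Omega)$. Together with $\nabla^{p+1}H=0$ and (7), this gives
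$$\|\nabla N\|_x=O(N),\qquad\|\nabla\Omega\|_x=O(\Omega).\tag{12}$$
Hence Lemma 3 applies to $S=\nabla^j\omega$ for $0\le j<2p$, with $L=O(1)$. Put $r_j=\|\nabla^j\omega\|_x/\Omega$.

**Some $r_j$ is large:** Let $x$ be regular, and freeze $A=s^2M(x)$. Apply Lemma 5 to
$$z\mapsto f(x+A^{-1/2}z)/\sqrt D\qquad\text{and}\qquad z\mapsto H(x+A^{-1/2}z).$$
Its norm conditions follow from (5) and regularity. Because $A^{-1/2}\preceq I$, the $\flat$-norms are at most $D^{-1/2}$, which is below $\eta_0$ for large $D$. We obtain
$$\max_{0\le j\le p}\frac{\|\nabla^j\omega\|_x}{s^{j+2}\sqrt D}\ge c_1\max_{1\le k\le p}\frac{\|\nabla^kH\|_x}{s^k}.$$
Since $s\le1$, it follows that $\max_{j\le p}\|\nabla^j\omega\|_x\ge c_1RN/\sqrt p$. By the definition of $\Omega$, there is a constant $\mu\in(0,1)$ such that $\max_{j\le2p}r_j>\mu$ at every regular point.

**Usually $r_0$ is large:** For a constant $\eta\in(0,1)$, set $\lambda_{2p}=\mu$ and $\lambda_j=\eta\lambda_{j+1}^2$ for $j<2p$. All these numbers are at most $\mu$. If $x$ is regular and $r_0\le\lambda_0$, then some $j<2p$ has $r_j\le\lambda_j$ and $r_{j+1}>\lambda_{j+1}$. By Lemma 3, each of these $2p$ events has conditional probability $O(\eta)$ in $\mathcal C$. Choose $\eta$ so that their total is at most $\delta/3$.

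**Choosing $U$:** Let
$$U=\frac{M^{-1}\,\omega[M^{-1}\nabla H,\,\cdot\,]}{N\Omega}=\frac{M^{-1}\big(\|\nabla H\|_x^2\,\nabla f-(\nabla f^TM^{-1}\nabla H)\,\nabla H\big)}{N\Omega}.$$
We have $\|\omega\|_x,\|\nabla\omega\|_x\le\Omega$ and $\|\nabla H\|_x,\|\nabla^2H\|_x\le N$. The first expression therefore gives $\|U\|_x\le1$. With Lemma 1, (12), and the product rule, it also gives $\|\nabla U\|_x=O(1)$. The second expression gives $\langle\nabla H,U\rangle=0$ and
$$\langle\nabla f,U\rangle=\frac{\|\omega\|_x^2}{2N\Omega}=\frac{r_0^2\,\Omega}{2N}\ge\frac{r_0^2R}{2}.$$
The lemma follows with $c_2=\min\{\kappa^2,\lambda_0^2/2\}$. □

### A.5 Combining the Steps

Fix $r>0$, and first suppose that each $u_{\mathcal C}$ takes countably many values. Let $\psi(z)=rz/\sqrt{r^2+z^2}$. For a number $v$ and a $C^1$ function $\chi$, apply Lemma 2 to $U$ and $g=\chi(H)\psi(f-v)$. Since $\langle\nabla H,U\rangle=0$,
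$$\mathcal E_{\mathcal C}\Big[\chi(H)\Big(\psi'(f-v)\langle\nabla f,U\rangle+\psi(f-v)\operatorname{div}U\Big)\Big]=0.$$
The inner bracket is bounded, uniformly in $v$. The identity says that a finite signed measure on the bounded range of $H$ annihilates all $C^1$ functions. That measure is therefore zero, and we may take $\chi$ to be the indicator of $\{u_{\mathcal C}=v\}$. Summing over $v$ and using Lemma 2 again,
$$\mathcal E_{\mathcal C}\big[\psi'(f-\hat f)\langle\nabla f,U\rangle\big]\le r\,\mathcal E_{\mathcal C}|\operatorname{div}U|\le Cr.$$

The integrand on the left is nonnegative. It is at least $2^{-3/2}c_2R$ wherever $|f-\hat f|\le r$ and $\langle\nabla f,U\rangle\ge c_2R$. Averaging over the cells and applying Lemmas 4 and 6, we get
$$\Pr\big[|f-\hat f|\le r\big]\le\frac\delta3+\frac\delta3+\frac{2^{3/2}Cr}{c_2R}.$$
Choose $r$ to be a constant multiple of $R$ that makes the last term $\delta/3$.

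For a general rule, round each $u_{\mathcal C}$ to the nearest multiple of $r$. If $|f-\hat f|\le r/2$, the rounded rule is within $r$ of $f$. Hence $\Pr[|f-\hat f|\le r/2]\le\delta$. Since $r/2$ is a constant multiple of $\sqrt D\varepsilon_T$, Theorem 1 follows. □
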